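\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ptwo}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}

\title{Analysis of Langevin Monte Carlo via Plancherel's identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Durmus, Majewski and Miasojedow on the convergence in Kullback--Leibler divergence of the Unadjusted Langevin Algorithm for smooth log-concave targets. The assumptions and constants are unchanged. The original proof relies on the theory of gradient flows in the Wasserstein space. We replace this theory by one change of measure and one Gaussian integral inequality, which follows in a few lines from Plancherel's identity and the maximum modulus principle. From optimal transport we need only Kantorovich duality. The proof uses no transport map, no curve of measures and no differential equation.
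\end{abstract}

\section{Introduction}

Let $U:\R^d\to\R$ be a convex function such that $\rme^{-U}$ is integrable, and consider the task of drawing samples from the probability density
\[
\pi(x)=\rme^{-U(x)}\Big/\int_{\R^d}\rme^{-U(y)}\,\rmd y .
\]
The Unadjusted Langevin Algorithm (ULA) does this approximately, by adding noise to gradient descent:
\begin{equation}\label{eq:ula}
X_{k+1}=X_k-\gamma_{k+1}\nabla U(X_k)+\sqrt{2\gamma_{k+1}}\,G_{k+1}.
\end{equation}
Here the $\gamma_k$ are positive step sizes, and the $G_k$ are standard Gaussian vectors, independent of each other and of $X_0$. Non-asymptotic guarantees for \eqref{eq:ula} go back to \cite{Dal,DM}, and to \cite{CB} for the Kullback--Leibler (KL) divergence. Durmus, Majewski and Miasojedow \cite[Theorem 6]{DMM} bounded the KL divergence between $\pi$ and weighted averages of the laws of the iterates. When $\nabla U$ is Lipschitz, their bound gives accuracy $\varepsilon$ after $O(d\varepsilon^{-2})$ steps from a warm start, without strong convexity. This is the theorem that we reprove.

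The difficulty of their proof lies in one inequality, \cite[Lemma 5]{DMM}. Write $\mathcal H(\mu)=\int\mu\log\mu$, and let $\mu T_\gamma$ be the convolution of $\mu$ with $\mathcal N(0,2\gamma\,\mathrm{Id})$. The inequality reads
\begin{equation}\label{eq:evi}
2\gamma\{\mathcal H(\mu T_\gamma)-\mathcal H(\nu)\}\le W_2^2(\mu,\nu)-W_2^2(\mu T_\gamma,\nu),
\end{equation}
and is the integrated evolution variational inequality of the heat flow. In \cite{DMM} it is deduced from the description of this flow as a Wasserstein gradient flow \cite{JKO,AGS}, which rests on the displacement convexity of $\mathcal H$ \cite{McC}. The textbook account \cite[Chapter 4]{Chewi} takes the same route. Optimal maps can be avoided by the Eulerian calculus of \cite{DS}, or by the semigroup argument of \cite{AGS15}, sketched in \cite[Section 6]{BGL}. All these proofs differentiate along curves of measures, and must supply the regularity that this requires; see Table~\ref{tab:proofs}.

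More recent analyses of ULA use couplings and reach different statements. A probabilistic proof of Wasserstein bounds in the strongly convex case is given in \cite{DK}, whose authors point out that it does not yield the KL bounds of \cite{DMM}. The Wasserstein bias in that case is sharpened in \cite{PW}. The method of \cite{AC} controls the KL divergence of the last iterate, with complexity of order $d\varepsilon^{-3}$ for convex $U$.

\begin{table}[h]
\centering\small
\begin{tabular}{|p{2.5cm}|p{5.1cm}|p{5.1cm}|}
\hline
 & Input from optimal transport & Remaining analysis\\ \hline
\cite{DMM,AGS,Chewi} & optimal maps, displacement convexity, derivative of $W_2^2$ along curves & decay of $\mathcal H$ along the heat flow, integration in time\\ \hline
\cite{DS} & Benamou--Brenier formula & derivatives of action and entropy along smooth curves of measures\\ \hline
\cite{AGS15,BGL} & duality, Hopf--Lax solutions of the Hamilton--Jacobi equation & derivatives of dual cost and entropy along curves of measures\\ \hline
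This paper & duality & Plancherel's identity, maximum modulus principle\\ \hline
\end{tabular}
\caption{Ingredients of the proofs of \eqref{eq:evi}}
\label{tab:proofs}
\end{table}

Our contribution consists of two short arguments.
\begin{itemize}
\item We reduce the analysis of the Gaussian step to an inequality for a double integral, by computing the mean of one explicit random variable (Lemma~\ref{lem:noise}).
\item We prove that inequality by letting the inverse step size become imaginary, which turns the integral into a Fourier transform (Lemma~\ref{lem:kernel}).
\end{itemize}
To our knowledge this route to \eqref{eq:evi} is new, but its ingredients have precedents. The inequality of Lemma~\ref{lem:kernel} is itself known in other forms. It is a weighted Davies--Gaffney estimate, of the kind given by the integral maximum principle \cite{Dav,Gri}. It is also dual to a lower bound on the entropic transport cost, which can be read off the dynamical formula \cite[equation (4)]{CRLVP}. Complex analysis in the inverse time variable was applied to heat kernel bounds in \cite{CS}, and our use of it follows the pattern of Stein's interpolation theorem \cite{Ste}. Passing from exponential integrals to transport--entropy inequalities by duality is the method of \cite{BG}. The duality gap is used to bound the entropy of couplings in \cite{MS}.

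Section~\ref{sec:idea} states the assumptions and explains the strategy. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:ext} derives \eqref{eq:evi} in general and comments on the variants of ULA. A discussion and a routine moment bound close the paper.

\subsection*{Notations and conventions}

A measure and its Lebesgue density are denoted by the same letter, and $\uppi=3.14\ldots$ is distinguished from the target $\pi$. We set $\KL(\mu|\nu)=\int\log(\rmd\mu/\rmd\nu)\,\rmd\mu\in[0,+\infty]$ if $\mu\ll\nu$, and $+\infty$ otherwise. This is a convex function of $\mu$, since $t\log t$ is convex. The set of probability measures with finite second moment is $\Ptwo$. For $\mu,\nu\in\Ptwo$, $W_2^2(\mu,\nu)$ is the infimum of $\E\|X-Y\|^2$ over all couplings $(X,Y)$ of $\mu$ and $\nu$.

A pair $(a,b)$ of bounded continuous real functions on $\R^d$ is called \emph{admissible} if its gap is non-negative:
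\begin{equation}\label{eq:gap}
c(y,z):=\|y-z\|^2-a(y)-b(z)\ge0\qquad\text{for all }y,z\in\R^d .
\end{equation}
Kantorovich duality \cite[Theorem 5.10(i)]{Vil} states that, for $\mu,\nu\in\Ptwo$,
\begin{equation}\label{eq:dual}
W_2^2(\mu,\nu)=\sup\Big\{\int a\,\rmd\mu+\int b\,\rmd\nu\ :\ (a,b)\text{ admissible}\Big\}.
\end{equation}
Statements of \cite{DMM} are numbered as in the arXiv version.

\section{Interpretation of one step of ULA as a change of measure}
\label{sec:idea}

We work under the two assumptions of \cite{DMM}, with $m\ge0$ and $L>0$.

\medskip
\noindent\textbf{A1}$(m)$. The function $U-(m/2)\|\cdot\|^2$ is convex.

\smallskip
\noindent\textbf{A2}. The function $U$ is differentiable and $\nabla U$ is $L$-Lipschitz.
\medskip

\noindent They give the usual bounds: for all $x,y\in\R^d$,
\begin{equation}\label{eq:taylor}
(m/2)\|y-x\|^2\le U(y)-U(x)-\langle\nabla U(x),y-x\rangle\le(L/2)\|y-x\|^2 .
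\end{equation}
In particular $m\le L$. Moreover, $|U|$ and $\|\nabla U\|^2$ grow at most quadratically, so they are integrable under every measure in $\Ptwo$. It is classical that the target is such a measure.

\begin{lemma}\label{lem:moment}
Assume \textbf{A1}$(0)$. Then $\pi\in\Ptwo$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:postponed}.
\end{proof}

Let $\rho$ be the law obtained after one step of size $\gamma$. We want an upper bound on $2\gamma\KL(\rho|\pi)+W_2^2(\rho,\pi)$. The first term is an expectation and, by \eqref{eq:dual}, the second is a supremum of expectations. For each admissible pair, the desired bound can therefore be written as $4\gamma\,\E\log\Xi\le0$ for a positive random variable $\Xi$. It is enough to check that $\E\,\Xi\le1$. With the normalization $4\gamma$, the weight $\Xi$ cancels the Gaussian density of the step. Its mean is then a double integral in which the starting point of the step no longer appears.

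\section{Main results for the Unadjusted Langevin Algorithm}
\label{sec:main}

Let $\mu R_\gamma$ denote the law of $X-\gamma\nabla U(X)+\sqrt{2\gamma}\,G$, where $X\sim\mu$ and $G$ is an independent standard Gaussian vector. Under \textbf{A2}, $R_\gamma$ maps $\Ptwo$ into itself. We first establish the one-step bound \cite[Proposition 2]{DMM}.

\begin{proposition}\label{prop:step}
Assume \textbf{A1}$(m)$ with $m\ge0$, and \textbf{A2}. If $0<\gamma\le1/L$ and $\mu\in\Ptwo$, then
\[
2\gamma\KL(\mu R_\gamma|\pi)+W_2^2(\mu R_\gamma,\pi)\le(1-m\gamma)W_2^2(\mu,\pi)+2Ld\gamma^2 .
\]
\end{proposition}

The proof uses the following two lemmas.

\begin{lemma}\label{lem:kernel}
Let $c$ be the gap \eqref{eq:gap} of an admissible pair. For all probability densities $p,q$ on $\R^d$ and all $\gamma>0$,
\[
(4\uppi\gamma)^{-d/2}\iint\sqrt{p(y)q(z)}\;\rme^{-c(y,z)/(4\gamma)}\,\rmd y\,\rmd z\le1 .
\]
\end{lemma}

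\begin{proof}
Fix a ball $B$ and put $f=\sqrt p\,\mathbf 1_B$ and $g=\sqrt q\,\mathbf 1_B$. These functions are integrable and have $\mathrm L^2$ norm at most $1$. For $\operatorname{Re}\zeta\ge0$, define, with the principal branch of the power,
\[
F(\zeta)=\Big(\frac{\zeta}{2\uppi}\Big)^{d/2}\iint f(y)g(z)\,\rme^{-\zeta c(y,z)/2}\,\rmd y\,\rmd z .
\]
Since $c\ge0$, the integrand is dominated by $f(y)g(z)$. Hence $F$ is continuous on the closed half-plane, holomorphic in its interior, and $O(|\zeta|^{d/2})$.

For real $s\ne0$, we have
\[
\rme^{-\rmi sc(y,z)/2}=\rme^{\rmi s(a(y)-\|y\|^2)/2}\;\rme^{\rmi s\langle y,z\rangle}\;\rme^{\rmi s(b(z)-\|z\|^2)/2}.
\]
The outer factors have modulus one. Absorb them into $f$ and $g$, and call the results $f_s$ and $g_s$. With $\hat h(\xi)=(2\uppi)^{-d/2}\int h(y)\rme^{\rmi\langle y,\xi\rangle}\rmd y$, the Cauchy--Schwarz inequality and Plancherel's identity give
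\[
|F(\rmi s)|=|s|^{d/2}\Big|\int\hat f_s(sz)\,g_s(z)\,\rmd z\Big|\le\|\hat f_s\|_2\|g_s\|_2=\|f\|_2\|g\|_2\le1 .
\]
Thus, for $\epsilon>0$, the function $F(\zeta)/(1+\epsilon\zeta)^d$ has modulus at most $1$ on the imaginary axis, and it tends to $0$ as $|\zeta|\to\infty$ in the half-plane. By the maximum modulus principle, its modulus is at most $1$ throughout. Take $\zeta=1/(2\gamma)$, let $\epsilon\to0$, and let $B$ increase to $\R^d$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $V,Y$ be square integrable random vectors with $Y\sim\pi$, and let $G$ be a standard Gaussian vector independent of $(V,Y)$. For $\gamma>0$, let $\rho$ be the law of $Z=V+\sqrt{2\gamma}\,G$. If $U(Y)$ and $U(Z)$ are integrable, then
\[
2\gamma\KL(\rho|\pi)+W_2^2(\rho,\pi)\le\E\|V-Y\|^2+2\gamma\,\E[U(Z)-U(Y)] .
\]
\end{lemma}

\begin{proof}
Given $(V,Y)$, the vector $Z$ has density $(4\uppi\gamma)^{-d/2}\rme^{-\|z-V\|^2/(4\gamma)}$. In particular $\rho$ has a positive bounded density. Fix an admissible pair $(a,b)$ with gap $c$, and set
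\[
\Xi=\sqrt{\frac{\rho(Z)}{\pi(Y)}}\;\exp\Big(\frac{\|Z-V\|^2-c(Y,Z)}{4\gamma}\Big).
\]
When we integrate over $Z$ given $(V,Y)$, the two factors containing $V$ cancel. Integrating next over $Y\sim\pi$ and using Lemma~\ref{lem:kernel}, we find
\[
\E\,\Xi=(4\uppi\gamma)^{-d/2}\iint\sqrt{\pi(y)\rho(z)}\;\rme^{-c(y,z)/(4\gamma)}\,\rmd y\,\rmd z\le1 .
\]
Since $\log\Xi\le\Xi-1$, it follows that $\E\log\Xi\le0$. On the other hand, expanding $\|Z-Y\|^2$ gives
\begin{equation}\label{eq:log}
4\gamma\log\Xi=2\gamma\log\frac{\rho(Z)}{\pi(Y)}+a(Y)+b(Z)-\|V-Y\|^2-2\sqrt{2\gamma}\,\langle G,V-Y\rangle .
\end{equation}
All terms after the first are integrable, and the last has mean zero. In the first, write $\log\{\rho(Z)/\pi(Y)\}=\log\{\rho(Z)/\pi(Z)\}-U(Z)+U(Y)$. Taking expectations, we obtain
\[
2\gamma\KL(\rho|\pi)+\int a\,\rmd\pi+\int b\,\rmd\rho\le\E\|V-Y\|^2+2\gamma\,\E[U(Z)-U(Y)] .
\]
Take the supremum over $(a,b)$ and use \eqref{eq:dual}.
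\end{proof}

What remains is the standard computation for gradient descent, as in \cite{DMM}.

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $(X,Y)$ be any coupling of $\mu$ and $\pi$, independent of $G$. Put $D=\nabla U(X)$, $V=X-\gamma D$ and $Z=V+\sqrt{2\gamma}\,G$, so that $Z\sim\mu R_\gamma$. These vectors are square integrable by \textbf{A2} and Lemma~\ref{lem:moment}, so Lemma~\ref{lem:noise} applies. The upper bound in \eqref{eq:taylor} at $(X,Z)$ and the lower bound at $(X,Y)$ give
\[
U(Z)-U(Y)\le\langle D,Z-Y\rangle+(L/2)\|Z-X\|^2-(m/2)\|X-Y\|^2 .
\]
We have $\E\langle D,Z-Y\rangle=\E\langle D,V-Y\rangle$ and $\E\|Z-X\|^2=\gamma^2\E\|D\|^2+2\gamma d$. Also,
\[
\|V-Y\|^2+2\gamma\langle D,V-Y\rangle=\|X-Y\|^2-\gamma^2\|D\|^2 .
\]
The right-hand side in Lemma~\ref{lem:noise} is therefore at most
\[
(1-m\gamma)\,\E\|X-Y\|^2-\gamma^2(1-L\gamma)\,\E\|D\|^2+2Ld\gamma^2 .
\]
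Since $m\gamma\le L\gamma\le1$, we may drop the middle term and take the infimum over couplings.
\end{proof}

Given step sizes $(\gamma_k)_{k\ge1}$ and an initial law $\mu_0$, let $\mu_k=\mu_0R_{\gamma_1}\cdots R_{\gamma_k}$ be the law of $X_k$. Given positive weights $(\lambda_k)_{k\ge1}$, a burn-in time $N\ge0$ and $n\ge1$, set
\[
\Lambda_{N,N+n}=\sum_{k=N+1}^{N+n}\lambda_k,\qquad
\nu_n^N=\Lambda_{N,N+n}^{-1}\sum_{k=N+1}^{N+n}\lambda_k\,\mu_k .
\]

\begin{theorem}[{\cite[Theorem 6]{DMM}}]\label{thm:main}
Assume \textbf{A1}$(m)$ with $m\ge0$, and \textbf{A2}. Suppose that, for all $k\ge1$,
\[
0<\gamma_k\le1/L,\qquad \lambda_{k+1}(1-m\gamma_{k+1})/\gamma_{k+1}\le\lambda_k/\gamma_k .
\]
Then, for all $\mu_0\in\Ptwo$, $N\ge0$ and $n\ge1$,
\begin{multline*}
\KL(\nu_n^N|\pi)+\frac{\lambda_{N+n}\,W_2^2(\mu_{N+n},\pi)}{2\gamma_{N+n}\Lambda_{N,N+n}}\\
\le\frac{\lambda_{N+1}(1-m\gamma_{N+1})\,W_2^2(\mu_N,\pi)}{2\gamma_{N+1}\Lambda_{N,N+n}}
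+\frac{Ld}{\Lambda_{N,N+n}}\sum_{k=N+1}^{N+n}\gamma_k\lambda_k .
\end{multline*}
\end{theorem}

\begin{proof}
Put $w_k=W_2^2(\mu_k,\pi)$ and $r_k=\lambda_k/(2\gamma_k)$. Proposition~\ref{prop:step}, multiplied by $r_k$, reads
\[
\lambda_k\KL(\mu_k|\pi)+r_kw_k\le r_k(1-m\gamma_k)w_{k-1}+Ld\gamma_k\lambda_k .
\]
Sum over $k=N+1,\dots,N+n$, using $r_k(1-m\gamma_k)\le r_{k-1}$ for $k\ge N+2$. The intermediate terms $r_kw_k$ cancel. Divide by $\Lambda_{N,N+n}$ and use the convexity of $\KL(\cdot|\pi)$.
\end{proof}

The statement differs from the printed one in two respects. First, \cite{DMM} also asks that both sequences be non-increasing, which is not needed. Second, the arXiv statement has $\gamma_N$ in place of $\gamma_{N+1}$ in the first denominator on the right. This is a misprint, and the proof given there produces $\gamma_{N+1}$. With $\gamma_N$ the bound would be undefined for $N=0$. It would also fail for $N=n=1$, $\lambda_k=\gamma_k$ and $\mu_1\ne\pi$, since only its left-hand side diverges as $\gamma_2\to0$.

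The complexity bounds follow with their original constants.

\begin{corollary}
Assume \textbf{A1}$(m)$ with $m\ge0$, and \textbf{A2}. Let $\mu_0\in\Ptwo$, $\gamma_k=\gamma\in(0,1/L]$, $\lambda_k=1$, $n\ge1$ and $\varepsilon>0$. If $\gamma\le\varepsilon/(2Ld)$ and $n\ge W_2^2(\mu_0,\pi)/(\gamma\varepsilon)$, then $\KL(\nu_n^0|\pi)\le\varepsilon$. If $m>0$, then for every $\gamma\in(0,1/L]$ and $n\ge1$,
\[
W_2^2(\mu_n,\pi)\le(1-m\gamma)^nW_2^2(\mu_0,\pi)+2Ld\gamma/m .
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $\KL(\nu_n^0|\pi)\le W_2^2(\mu_0,\pi)/(2\gamma n)+Ld\gamma$, which proves the first claim. For the second, drop the KL term in Proposition~\ref{prop:step} and iterate.
\end{proof}

\section{Extensions}
\label{sec:ext}

The proof of Lemma~\ref{lem:noise} uses neither the convexity nor the smoothness of $U$. It gives \cite[Lemma 5]{DMM} for an arbitrary reference measure. As usual, $\mathcal H=+\infty$ on measures without a density.

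\begin{proposition}\label{prop:evi}
Inequality \eqref{eq:evi} holds for all $\gamma>0$ and all $\mu,\nu\in\Ptwo$ with $\mathcal H(\nu)<+\infty$.
\end{proposition}
\begin{proof}
Let $(V,Y)$ be a coupling of $\mu$ and $\nu$. Define $Z$, $\rho=\mu T_\gamma$ and $\Xi$ as in Lemma~\ref{lem:noise}, with $\nu$ in place of $\pi$; note that $\nu(Y)>0$ almost surely. As before, $\E\log\Xi\le0$ and \eqref{eq:log} holds. We have $\mathcal H>-\infty$ on $\Ptwo$, because the KL divergence from the standard Gaussian is non-negative. Since $\rho$ is bounded and $\mathcal H(\nu)<+\infty$, both $\log\rho(Z)$ and $\log\nu(Y)$ are integrable. Taking expectations in \eqref{eq:log} and using \eqref{eq:dual} gives
\[
2\gamma\{\mathcal H(\rho)-\mathcal H(\nu)\}+W_2^2(\rho,\nu)\le\E\|V-Y\|^2 .
\]
Take the infimum over couplings.
\end{proof}

The stochastic subgradient and stochastic proximal variants of ULA are analyzed in \cite[Section 4]{DMM}. Gradient flows enter those proofs only through \eqref{eq:evi}, so Proposition~\ref{prop:evi} removes that prerequisite there as well. We have no simplification to offer for their other steps, which are elementary.

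\section{Discussion}

Lemmas~\ref{lem:kernel} and~\ref{lem:noise} take the place of the free energy functional, of the gradient flow appendix of \cite{DMM}, and of the results of \cite{AGS} quoted there. No density is differentiated, so singular initial laws need no approximation. The three theorems that we import carry no information about entropy: they are Plancherel's identity, the maximum modulus principle, and linear programming duality in the form \eqref{eq:dual}.

The proof also shows which properties of the quadratic cost matter. In Lemma~\ref{lem:kernel}, the gap is non-negative and differs from $-2\langle y,z\rangle$ by a function of $y$ plus a function of $z$. In Lemma~\ref{lem:noise}, the noise increases the mean cost of the coupling by exactly $\E\|Z-V\|^2$, and $\|Z-V\|^2$ is the quantity in the exponent of its density.

\section{Postponed proof}
\label{sec:postponed}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
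The set $K=\{U\le U(0)+1\}$ is convex. It contains a ball centered at $0$, by continuity of $U$, and has finite volume, by integrability of $\rme^{-U}$. The volume of the convex hull of that ball and a point $x$ tends to infinity with $\|x\|$. Hence $K\subset\{\|x\|<r\}$ for some $r>0$. For $\|x\|\ge r$, convexity gives
\[
1<U(rx/\|x\|)-U(0)\le(r/\|x\|)\{U(x)-U(0)\}.
\]
So $\pi(x)\le\pi(0)\rme^{-\|x\|/r}$ for such $x$, and $\pi$ has moments of all orders.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AC} J.~M. Altschuler and S.~Chewi. Shifted composition III: local error framework for KL divergence. arXiv:2412.17997, 2024.

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{AGS15} L.~Ambrosio, N.~Gigli and G.~Savar\'e. Bakry--\'Emery curvature-dimension condition and Riemannian Ricci curvature bounds. \emph{Ann. Probab.} 43, 2015.

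\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. On Harnack inequalities and optimal transportation. arXiv:1210.4650, 2012.

\bibitem{BG} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.

\bibitem{CB} X.~Cheng and P.~Bartlett. Convergence of Langevin MCMC in KL-divergence. In \emph{Algorithmic Learning Theory}, 2018.

\bibitem{Chewi} S.~Chewi. \emph{Log-Concave Sampling}. Book draft, \url{https://chewisinho.github.io/}.

\bibitem{CRLVP} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. arXiv:2006.08172, 2020.

\bibitem{CS} T.~Coulhon and A.~Sikora. Gaussian heat kernel upper bounds via Phragm\'en--Lindel\"of theorem. arXiv:math/0609429, 2006.

\bibitem{Dal} A.~S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. Ser. B} 79, 2017.

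\bibitem{DK} A.~S. Dalalyan and A.~Karagulyan. Improved guarantees for Langevin Monte Carlo with average smoothness. arXiv:2605.31413, 2026.

\bibitem{DS} S.~Daneri and G.~Savar\'e. Eulerian calculus for the displacement convexity in the Wasserstein distance. arXiv:0801.2455, 2008.

\bibitem{Dav} E.~B. Davies. Heat kernel bounds, conservation of probability and the Feller property. \emph{J. Anal. Math.} 58, 1992.

\bibitem{DMM} A.~Durmus, S.~Majewski and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.} 20(73), 2019. arXiv:1802.09188.

\bibitem{DM} A.~Durmus and \'E.~Moulines. Nonasymptotic convergence analysis for the unadjusted Langevin algorithm. \emph{Ann. Appl. Probab.} 27, 2017.

\bibitem{Gri} A.~Grigor'yan. Integral maximum principle and its applications. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 124, 1994.

\bibitem{JKO} R.~Jordan, D.~Kinderlehrer and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29, 1998.

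\bibitem{MS} H.~Malamut and M.~Sylvestre. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. arXiv:2306.06940, 2023.

\bibitem{McC} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.

\bibitem{PW} F.~Pedrotti and P.~A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

\bibitem{Ste} E.~M. Stein. Interpolation of linear operators. \emph{Trans. Amer. Math. Soc.} 83, 1956.

\bibitem{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}
\end{document}
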